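# Optimal Recovery in Multi-View Canonical Correlation Analysis with Unknown Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of the variables shared by several high-dimensional views of the same object. The covariance matrix of each view is unknown, and an observation may contain only some of the views. Existing optimality results for this problem either assume known covariances or hold only up to constants. We determine the exact asymptotic minimax accuracy for Gaussian views with cross-covariances of bounded rank, when the dimensions are proportional to the sample size. The result covers any fixed number of views and any fixed design of paired and unpaired observations. Recovery is possible if and only if an explicit linear map has an eigenvalue larger than one. A polynomial-time estimator attains the optimal accuracy without knowing the correlations. For two fully paired views Hotelling's estimator is asymptotically minimax, so no regularization improves its phase transition in the worst case.

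## 1 Introduction

We consider $m\ge2$ views $X_j\in\mathbb R^{p_j}$ of the form

$$X_j=A_j\begin{pmatrix}Z_j\\ W_j\end{pmatrix},\qquad Z=(Z_1,\dots,Z_m)\sim\mathcal N(0,R),\qquad W_j\sim\mathcal N(0,I_{p_j-k_j}).\tag{1.1}$$

Here $Z,W_1,\dots,W_m$ are independent, $R$ is positive definite with diagonal blocks $R_{jj}=I_{k_j}$, and the invertible matrices $A_j$ are unknown. Every nondegenerate centered Gaussian vector whose cross-covariances have bounded rank has this form with bounded $k_j$. We have $n$ independent observations, and observation $i$ contains only the views $X_{ij}$ with $j$ in a given set $S_i\subseteq\{1,\dots,m\}$.

The goal is to learn matrices $\widehat B_j$ whose features $\widehat B_j^\top X_j$ retain the shared variables $Z_j$. We measure accuracy by the explained covariance on a new observation,

$$C_j(\widehat B_j)=\operatorname{Cov}\big(\mathbb E[Z_j\mid \widehat B_j^\top X_j]\big),\tag{1.2}$$

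computed with $\widehat B_j$ held fixed. For one feature and $k_j=1$, this is the squared correlation between the feature and $Z_j$.

For two fully paired views, the classical method is Hotelling's canonical correlation analysis (CCA) [8], which maximizes the sample correlation between $b_1^\top X_1$ and $b_2^\top X_2$. Suppose that $p_j/n\to\gamma_j$. Bao et al. [1] showed that a population canonical correlation $\rho$ separates from the noise exactly when

$$\rho^4>\frac{\gamma_1\gamma_2}{(1-\gamma_1)(1-\gamma_2)}.\tag{1.3}$$

The limiting accuracy of the sample directions is studied in [2, 18]. In contrast, with identity marginal covariances and one canonical pair, the recovery threshold is $\rho^4>\gamma_1\gamma_2$ [19].

This leaves open whether the gap is a defect of Hotelling's estimator or the price of unknown covariances. The minimax results of [7, 16] allow unknown covariances, but they hold up to constants and cannot separate the two thresholds. Johnstone and Onatski [9] obtain sharp results for tests based on the sample canonical correlations. The Hunt–Stein theorem does not justify a restriction to such invariant procedures, because it fails for the general linear group [6].

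Less is known for more views. Competing criteria were proposed in [3, 10] and adapted to missing views in [23]. Error bounds with unpaired data appear in [17], and sharp thresholds for a multimodal model with white noise appear in [11]. To our knowledge, the exact minimax accuracy with unknown covariances has not been determined even for two views.

We determine it for the full model (1.1). Let $n_j$ count the observations that contain view $j$, and let $n_{jl}$ count those that contain both $j$ and $l$. When all $k_j=1$, recovery is possible if and only if the limit of the matrix with zero diagonal and off-diagonal entries

$$\frac{n_{jl}R_{jl}^2}{\sqrt{\tilde p_j\tilde p_l}},\qquad \tilde p_j=\frac{p_jn_j}{n_j-p_j},$$

has an eigenvalue larger than one. For general $k_j$ we obtain the corresponding threshold and the optimal value of the whole matrix (1.2).

Our least favorable prior shrinks the variance of view $j$ by the factor $1-p_j/n_j$ along its shared directions. Low-rank perturbations of the identity were used as priors by Kiefer and Schwartz [12] to prove admissibility of invariant tests. For our choice of the factor, two terms cancel in an integration by parts. The posterior then reduces to one linear system, which gives both the lower bound and the estimator. As with the Bethe Hessian [4, 20], the informative eigenvectors of this system have eigenvalues near zero.

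Section 2 gives the notation and the estimator, and §3 studies the limiting equation. The main results are in §4, followed by examples in §5 and a discussion in §6. All proofs are in §7.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the operator norm and $\preceq$ for the semidefinite order. "With high probability" means with probability tending to one.

Let $k=\sum_jk_j$ and $\kappa=\sum_jk_j^2$. For a $k\times k$ matrix $M$, we denote its blocks by $M_{jl}$ and its principal submatrix on the views in $S$ by $M_S$. Let $\mathcal D$ be the space of symmetric block-diagonal matrices $\Lambda=\operatorname{diag}(\Lambda_1,\dots,\Lambda_m)$, and let $\mathcal D_+$ be its positive semidefinite cone.

The sets $S_i$ belong to a fixed family $\mathcal S$. Let $\pi_S>0$ be the limiting frequency of $S\in\mathcal S$, and let $\gamma_j\in(0,1)$ be the limit of $p_j/n_j$. Put

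$$\alpha_j=\sum_{S\ni j}\pi_S,\qquad \alpha_{jl}=\sum_{S\ni j,l}\pi_S,\qquad \nu_j=\frac{\alpha_j\gamma_j}{1-\gamma_j}.$$

For $B=(B_1,\dots,B_m)$ with $B_j\in\mathbb R^{p_j\times k_j}$, define the scores $z_i(B)=(B_j^\top X_{ij})_{j\in S_i}$. A family $K=(K^S)_{S\in\mathcal S}$ of symmetric weight matrices defines a self-adjoint operator $H(K)$ through

$$\langle B,H(K)B\rangle=\frac1n\sum_{i=1}^n z_i(B)^\top K^{S_i}z_i(B).\tag{2.1}$$

We identify $E\in\mathcal D$ with the family $(E_S)$. The solutions of $H(K)B=\mu H(I)B$ are called $K$-eigenvalues and $K$-eigenvectors. They are listed in increasing order, and the eigenvectors are orthonormal for $H(I)$. The central choice of weights is

$$K_*^S=(R_S)^{-1}-\operatorname{diag}\big((1-\gamma_j)I_{k_j}\big)_{j\in S}.\tag{2.2}$$

Since $R$ is unknown, our estimator $\widehat B^{\rm ad}$ selects the weights from the data. Let $L=\lceil\log n\rceil$ and $\mathcal G=\{a/L:a\in\mathbb Z,\ |a|\le L^2\}$.

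1. Hold out $\lceil\sqrt n\rceil$ observations of each pattern $S$.
2. For each $K$ with entries in $\mathcal G$, compute the lowest $\kappa$ $K$-eigenvectors from the remaining observations. Every linear combination of them with coefficients in $\mathcal G$ is a candidate.
3. For each candidate $B$, sum the squared held-out canonical correlations between $B_j^\top X_j$ and $B_l^\top X_l$ over all $j<l$ with $\alpha_{jl}>0$. Return a candidate with the largest sum.

For fixed $m$ and $k$ there are $(\log n)^{\mathcal O(1)}$ candidates, so the running time is polynomial. In terms of the scores, each eigenproblem depends only on the column spaces of the data matrices. We resolve the choice of eigenvectors using only these spaces, and ties between candidates by a fixed order. The law of $C_j(\widehat B^{\rm ad}_j)$ then does not depend on $A=(A_1,\dots,A_m)$.

## 3 Recovery in the Limiting Equation

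The optimal accuracy is described by an equation on $\mathcal D_+$. Define

$$M^S(\Lambda)=\big((R_S)^{-1}+\Lambda_S\big)^{-1},\qquad \bar M_j(\Lambda)=\sum_{S\ni j}\frac{\pi_S}{\alpha_j}M^S_{jj}(\Lambda),\qquad F_j(\Lambda)=(1-\gamma_j)\big(\bar M_j(\Lambda)^{-1}-I\big).\tag{3.1}$$

The matrix $M^S(\Lambda)$ is the conditional covariance of $(Z_j)_{j\in S}$ when each $Z_j$ is seen in Gaussian noise with signal-to-noise matrix $\Lambda_j$. Let $F=\operatorname{diag}(F_1,\dots,F_m)$, and define $T:\mathcal D\to\mathcal D$ by

$$T(\Lambda)_j=\frac1{\nu_j}\sum_{l\ne j}\alpha_{jl}R_{jl}\Lambda_lR_{lj}.$$

This map is self-adjoint for the inner product $\sum_j\nu_j\operatorname{Tr}(\Lambda_j\Lambda_j')$. Let $\tau$ be its largest eigenvalue.

**Theorem 1.**

*(a) For each $\varepsilon>0$, the equation $\Lambda=F(\Lambda)+\varepsilon I$ has a unique solution $\Lambda^\varepsilon\in\mathcal D_+$. As $\varepsilon\downarrow0$, it decreases to the largest solution $\Lambda^*\in\mathcal D_+$ of $\Lambda=F(\Lambda)$.*

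*(b) Let $P$ be the orthogonal projection onto $\ker\Lambda^*$. Then $F(\Lambda^*/2)-\Lambda^*/2+P\succ0$ and $T(\Lambda^*)\succeq\Lambda^*$.*

*(c) $\Lambda^*\ne0$ if and only if $\tau>1$.*

Part (c) locates the phase transition, and part (b) will provide a spectral gap for the estimator. We set

$$C_j^*=\Lambda_j^*(I+\Lambda_j^*)^{-1},\qquad Q_j^\varepsilon=I-\bar M_j(\Lambda^\varepsilon),\qquad Q_j^*=I-\bar M_j(\Lambda^*).$$

Then $Q_j^\varepsilon\to Q_j^*$ as $\varepsilon\downarrow0$, and $\Lambda_j^*=(1-\gamma_j)Q_j^*(I-Q_j^*)^{-1}$.

## 4 Minimax Accuracy of Multi-View CCA

We work under two conditions.

**(C1)** Bounded rank. The numbers $m,k_1,\dots,k_m$ and the matrix $R\succ0$ are fixed.

**(C2)** Proportional design. The sets $S_i$ are deterministic, each $S\in\mathcal S$ has limiting frequency $\pi_S>0$, every view belongs to some $S\in\mathcal S$, and $p_j/n_j\to\gamma_j\in(0,1)$.

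To define the least favorable prior, let $(U_j,U_j^\perp)$ be independent Haar orthogonal matrices, where $U_j$ has $k_j$ columns. Choose $A_j$ so that

$$X_j=\sigma_jU_jZ_j+U_j^\perp W_j,\qquad \sigma_j^2=1-\gamma_j.\tag{4.1}$$

**Theorem 2.** *Suppose that (C1) and (C2) hold.*

*(a) Under the prior (4.1), every estimator $\widehat B_j$ with $o(n)$ columns satisfies*
$$C_j(\widehat B_j)\preceq C_j^*+o_P(1)I.$$
*The estimator may be randomized and may depend on $R$.*

*(b) For every $j$, $C_j(\widehat B_j^{\rm ad})\to C_j^*$ in probability, uniformly over $A$.*

*In particular, with the supremum taken over all estimators with $k_j$ columns,*

$$\lim_{n\to\infty}\ \sup_{\widehat B_j}\ \inf_A\ \mathbb E\operatorname{Tr}C_j(\widehat B_j)=\operatorname{Tr}C_j^*.\tag{4.2}$$

*This limit is positive for some $j$ if and only if $\tau>1$.*

One estimator is therefore optimal for all views and all latent directions at once. Using more features does not help as long as their number is $o(n)$. Under (4.1), view $j$ has covariance $I-\gamma_jU_jU_j^\top$. Thus (4.2) is unchanged if this covariance is known to have condition number at most $(1-\gamma_j)^{-1}$.

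In two cases no search over weights is needed.

**Theorem 3.** *Under (C1) and (C2), the conclusion of Theorem 2(b) also holds for the following estimators.*

*(a) The leading $r$ sample canonical directions, when $m=2$, all observations are paired and $k_1=k_2=r$.*

*(b) The lowest $K_*$-eigenvector, when all $k_j=1$, $\tau>1$, and the graph with edges $\{j,l\}$ for $\alpha_{jl}R_{jl}\ne0$ is connected.*

Part (a) shows that (1.3) is the minimax threshold among all estimators. It allows repeated canonical correlations.

### 4.1 Outline of the proof

The estimators in Theorems 2(b) and 3 are invariant, so all proofs can be carried out under (4.1). Following a standard device in low-rank estimation [15], we reveal a small amount of side information,

$$Y_{ij}=\varepsilon Z_{ij}+\sqrt\varepsilon\,\xi_{ij},\qquad j\in S_i,$$

where the $\xi_{ij}$ are independent standard Gaussian vectors. Define the oracle estimator

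$$\widetilde B=H_\varepsilon^{-1}h,\qquad H_\varepsilon=H(K_*+\varepsilon I),\qquad h_j=\frac1n\sum_{i:\,j\in S_i}X_{ij}Y_{ij}^\top .$$

The first lemma says that the oracle agrees with the truth in every direction that can be computed from the data.

**Lemma 4.** *Fix $\varepsilon>0$ and suppose that $\|H_\varepsilon^{-1}\|_2=\mathcal O_P(1)$. Let $\Pi$ be an orthogonal projection in $\mathbb R^{p_j}$ of rank $o(n)$ that depends only on $(X,Y)$ and independent randomness. Then $\|\Pi(U_j-\sigma_j\widetilde B_j)\|=o_P(1)$.*

The weights (2.2) may be indefinite. The second lemma bounds their quadratic form from below on pure noise.

**Lemma 5.** *Fix $\Lambda\in\mathcal D_+$. Let $V_j\subset\mathbb R^{n_j}$ be independent uniformly random subspaces with $\dim V_j/n_j\to\gamma_j$. Consider score arrays $z$ such that, for each $j$, the $n_j\times k_j$ matrix with rows $z_{ij}^\top$ has its columns in $V_j$. Uniformly over these arrays,*

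$$\sum_iz_i^\top K_*^{S_i}z_i\ \ge\ \sum_iz_i^\top\big(F(\Lambda)-\Lambda\big)_{S_i}z_i-o_P(1)\|z\|^2 .$$

Lemma 5 applies to the scores of the *noise subspace* $\{B:U_j^\top B_j=0\text{ for all }j\}$, since these scores involve only $W$. This subspace has codimension $\kappa$. The third lemma evaluates the oracle.

**Lemma 6.** *Every subsequence of sample sizes has a further subsequence along which, for all but countably many $\varepsilon\in(0,1)$,*

$$\|H_\varepsilon^{-1}\|_2=\mathcal O_P(1),\qquad \sigma_jU_j^\top\widetilde B_j=Q_j^\varepsilon+o_P(1),\qquad \sigma_j^2\widetilde B_j^\top\widetilde B_j=Q_j^\varepsilon+o_P(1).$$

Lemmas 4 and 6 give Theorem 2(a). For the attainability results, we show that when $\varepsilon$ is small the oracle is close to a span of eigenvectors that can be computed without $Y$.

## 5 Examples

The following values are computed directly from (3.1), with all $k_j=1$.

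*Two paired views.* Let $R_{12}=\rho$ and $g_j=\gamma_j/(1-\gamma_j)$. The first equation is $g_1\Lambda_1=\rho^2\Lambda_2/(1+(1-\rho^2)\Lambda_2)$, and the second is symmetric. Hence

$$\Lambda_1^*=\frac{(\rho^4-g_1g_2)_+}{g_1(1-\rho^2)(\rho^2+g_2)} .$$

*Unpaired data.* Let $p_1=p_2=p$ and $n_1=n_2$. The threshold is $n_{12}\rho^2=pn_1/(n_1-p)$. Without unpaired data, it equals $p(1+\rho^{-2})$ pairs. As the amount of unpaired data grows, it decreases to $p\rho^{-2}$, the value for identity covariances [19]. Unpaired data can therefore save up to $p$ pairs.

*Many views.* Let all $m$ views be observed, with dimension $p$ and common correlation $\rho$. The threshold is

$$n=p\Big(1+\frac1{(m-1)\rho^2}\Big).$$

Joint recovery can thus succeed when every pair of views alone is uninformative.

*One anchor view.* If each view $l\ge2$ is paired only with view 1, then $\tau^2=\sum_{l\ge2}\alpha_{1l}^2R_{1l}^4/(\nu_1\nu_l)$. The contributions of the separate paired data sets add.

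## 6 Discussion

We have found the exact asymptotic minimax accuracy of multi-view CCA with unknown covariances. The threshold depends on the design only through the counts $n_j$ and $n_{jl}$, although the accuracy above it depends on all the patterns. The results require Gaussian data, fixed ranks and $\gamma_j<1$, and they give no rate of convergence. The search in §2 becomes expensive as $k$ or the number of patterns grows. We have not treated growing ranks, or classes of covariances whose condition number is below $(1-\gamma_j)^{-1}$.

## 7 Technical Proofs

Throughout, $c,c',\delta$ denote positive constants that do not depend on $n$ or $\varepsilon$. An $N\times p$ standard Gaussian matrix has all its singular values in $[\sqrt N-\sqrt p-t,\sqrt N+\sqrt p+t]$ with probability at least $1-2e^{-t^2/2}$ [5]. Hence, under (4.1), the spectrum of $H(I)$ lies in $[c,c']$ with high probability.

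To prove convergence in probability, it suffices to work along the subsequences of Lemma 6. We always choose $\varepsilon$ outside its exceptional set.

### 7.1 Proofs of the Main Results

*Proof of Theorem 1.* By Lagrange multipliers,

$$v^\top\bar M_j(\Lambda)^{-1}v=\min\Big\{\sum_{S\ni j}\frac{\pi_S}{\alpha_j}(z^S)^\top\big((R_S)^{-1}+\Lambda_S\big)z^S:\ \sum_{S\ni j}\frac{\pi_S}{\alpha_j}z^S_j=v\Big\}.$$

Thus $F$ is increasing and concave in the semidefinite order, and $F(0)=0$. Taking each $z^S$ equal to $v$ in block $j$ and zero elsewhere gives

$$F_j(\Lambda)\preceq cI+(1-\gamma_j)\Lambda_j.\tag{7.1}$$

(a) The iterates of $\Lambda\mapsto F(\Lambda)+\varepsilon I$ from zero increase and are bounded by (7.1). They converge to a solution $\Lambda^\varepsilon$.

We use the comparison argument for concave maps [13]. Suppose that $0\preceq\Lambda\preceq F(\Lambda)+\varepsilon I$, and let $t\in[0,1]$ be maximal with $t\Lambda\preceq\Lambda^\varepsilon$. Then

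$$\Lambda^\varepsilon\succeq tF(\Lambda)+\varepsilon I\succeq t\Lambda+(1-t)\varepsilon I,$$

which forces $t=1$. This proves uniqueness and monotonicity in $\varepsilon$. The limit $\Lambda^*$ solves $\Lambda=F(\Lambda)$, and it dominates every $\Lambda\in\mathcal D_+$ with $\Lambda\preceq F(\Lambda)$.

(b) The function $g(t)=v^\top F_j(t\Lambda^*)v$ is concave and rational on $[0,\infty)$, with $g(0)=0$ and $g(1)=v^\top\Lambda_j^*v$. If $g(1/2)=g(1)/2$, then $g$ is linear on $[0,1]$, and hence on $[0,\infty)$. By (7.1), this forces $g(1)=0$. Therefore $E=F(\Lambda^*/2)-\Lambda^*/2$ is positive semidefinite and $\ker E\subseteq\ker\Lambda^*$. It follows that $E+P\succ0$.

The derivative of $F$ at zero is given by

$$[F'(0)\Lambda]_j=(1-\gamma_j)\Lambda_j+\gamma_jT(\Lambda)_j .$$

By concavity, $\gamma_j(T(\Lambda^*)-\Lambda^*)_j\succeq2E_j\succeq0$.

(c) If $\Lambda^*\neq0$, pairing the last inequality with $\Lambda^*$ shows that its Rayleigh quotient for $T$ exceeds one.

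Conversely, let $\tau>1$. Since $T$ preserves $\mathcal D_+$, replacing a matrix by its absolute value does not decrease its Rayleigh quotient. So $\tau$ has an eigenvector $\Lambda^\circ\in\mathcal D_+$. For $\Lambda\in\mathcal D_+$ we have $\bar M_j^{-1}-I\succeq I-\bar M_j$, and Woodbury's identity gives

$$R_S-M^S\succeq\frac{R_S\Lambda_SR_S}{1+\|R\|_2\|\Lambda\|_2}.$$

Consequently, for small $t>0$,

$$F_j(t\Lambda^\circ)\succeq\frac{1+\gamma_j(\tau-1)}{1+ct}\,t\Lambda_j^\circ\succeq t\Lambda_j^\circ .$$

By part (a), $\Lambda^*\succeq t\Lambda^\circ$. □

*Proof of Theorem 2(a).* Let $V$ be an orthonormal basis of the column space of $\widehat B_j$. Put $\Pi=VV^\top$ and $\Psi=U_j^\top\Pi U_j$. The features $V^\top X_j$ have covariance $I-\gamma_jV^\top U_jU_j^\top V$, and their covariance with $Z_j$ is $\sigma_jV^\top U_j$. Hence

$$C_j(\widehat B_j)=\phi_j(\Psi),\qquad \phi_j(\Psi)=(1-\gamma_j)\Psi(I-\gamma_j\Psi)^{-1}.\tag{7.2}$$

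The map $\phi_j$ is continuous and increasing on $\{\Psi\prec\gamma_j^{-1}I\}$, and $\phi_j(Q_j^*)=C_j^*$. By Lemmas 4 and 6,

$$\Psi=\sigma_j^2\widetilde B_j^\top\Pi\widetilde B_j+o_P(1)\preceq Q_j^\varepsilon+o_P(1)I .$$

Letting $\varepsilon\downarrow0$ proves the claim. □

*Proof of Theorem 2(b).* The observations that are not held out satisfy (C2) with the same limits. We form $H$ and $\widetilde B$ from them. Below, $\omega(\varepsilon)$ denotes a deterministic quantity that tends to zero with $\varepsilon$.

**1. Some candidate is close to the oracle.** Apply Lemma 5 with $\Lambda=\Lambda^*/2$. By Theorem 1(b), $H(K_*+P)\succeq2\delta H(I)$ on the noise subspace with high probability. Let $K$ be the grid point nearest to $K_*+P$. By the Courant–Fischer theorem, the $(\kappa+1)$th $K$-eigenvalue is at least $\delta$ with high probability.

By the definition of $\widetilde B$,

$$H(K_*+P)\widetilde B=h-\varepsilon H(I)\widetilde B+H(P)\widetilde B .\tag{7.3}$$

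With high probability $\|h\|\le c\sqrt\varepsilon$ and, by Lemma 6, $\|\widetilde B\|\le c$. Also,

$$\|H(P)\widetilde B\|^2\le c\sum_j\|\widetilde B_jP_j\|^2\le c'\sum_j\operatorname{Tr}(P_jQ_j^\varepsilon)+o_P(1).$$

Since $P_jQ_j^*=0$, we obtain $\|H(K)\widetilde B\|\le\omega(\varepsilon)+o_P(1)$.

Expand $\widetilde B$ in $K$-eigenvectors. Its component beyond the lowest $\kappa$ has norm at most $c\|H(K)\widetilde B\|/\delta$. Rounding the first $\kappa$ coefficients to $\mathcal G$ gives a candidate $B'$ with

$$\|B'-\widetilde B\|\le\omega(\varepsilon)+o_P(1).\tag{7.4}$$

**2. This candidate is nearly optimal.** Let $\Pi$ project onto any subspace that contains the columns of $B_j'$. By (7.4) and Lemma 6,

$$I-U_j^\top\Pi U_j\preceq(U_j-\sigma_jB_j')^\top(U_j-\sigma_jB_j')\preceq I-Q_j^*+(\omega(\varepsilon)+o_P(1))I.$$

By (7.2), the explained covariance of this subspace is at least $C_j^*-(\omega(\varepsilon)+o_P(1))I$.

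**3. The selected candidate is optimal.** For a candidate with explained covariances $C=(C_1,\dots,C_m)$, the population value of the selection criterion is

$$J(C)=\sum_{j<l:\ \alpha_{jl}>0}\operatorname{Tr}(C_jR_{jl}C_lR_{lj}).$$

This function is increasing in each $C_j$. Condition on $A$ and the training observations, and express the features of each view in a basis with identity covariance. By Chebyshev's inequality, their held-out covariances are within $n^{-1/8}$ of the population values, except with probability $\mathcal O(n^{-1/4})$. A union bound shows that the criterion is consistent uniformly over the candidates.

Let $\widehat C$ belong to the selected candidate. Step 2 with $\varepsilon\downarrow0$ gives $J(\widehat C)\ge J(C^*)-o_P(1)$, and Theorem 2(a) gives $\widehat C_j\preceq C_j^*+o_P(1)I$. By compactness, it remains to show that $0\preceq C\preceq C^*$ and $J(C)=J(C^*)$ imply $C=C^*$.

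By monotonicity,

$$J(C)\le J(C^*)-\operatorname{Tr}\big((C_j^*-C_j)\Xi_j\big),\qquad \Xi_j=\sum_{l\ne j:\ \alpha_{jl}>0}R_{jl}C_l^*R_{lj}.$$

The matrices $\Xi_j$ and $T(\Lambda^*)_j$ have the same range. By Theorem 1(b), this range contains that of $\Lambda_j^*$, and hence that of $C_j^*-C_j$. The trace therefore vanishes only if $C_j=C_j^*$.

Finally, (4.2) follows from parts (a) and (b), because $0\preceq C_j\preceq I$ and an infimum is at most a prior average. The last assertion of the theorem is Theorem 1(c). □

*Proof of Theorem 3.* By Theorem 2(a) and step 2 above, it suffices to find $B'$ satisfying (7.4) whose columns lie in the estimated subspaces.

(a) Rotate $Z_1$ and $Z_2$ so that $R_{12}=\operatorname{diag}(\rho_1,\dots,\rho_r)$. Both (3.1) and $H(K_*)$ then split into $r$ problems with $k_1=k_2=1$. If the $t$th problem has $\Lambda^*=0$, then by Lemma 6 the $t$th columns of $\widetilde B$ have norm at most $\omega(\varepsilon)+o_P(1)$. We replace them by zero.

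Otherwise, its solution is positive in both views, by the formula in §5. Let $K$ be its $2\times2$ weight matrix (2.2). The column spaces of the data matrices of $X_1$ and $W_2$ are independent and uniform. Lemma 5 and Theorem 1(b) give $H(K)\succeq\delta H(I)$ on a subspace of codimension $r$, with high probability. Thus at most $r$ of the $K$-eigenvalues are below $\delta$, and we may take $\delta<\min_j\gamma_j$.

Let $\widehat\rho_1\ge\widehat\rho_2\ge\cdots$ be the sample canonical correlations. In the sample canonical basis, the eigenproblem consists of the blocks

$$\begin{pmatrix}K_{11}&K_{12}\widehat\rho_i\\K_{12}\widehat\rho_i&K_{22}\end{pmatrix}$$

and of scalar blocks $K_{jj}\ge\gamma_j$. The smaller eigenvalue of a block decreases with $\widehat\rho_i$, so every block with $i>r$ is at least $\delta I$. As in (7.3), $H(K)$ maps the $t$th columns of $\widetilde B$ to a vector of norm at most $c\sqrt\varepsilon$. These columns are therefore within $c'\sqrt\varepsilon$ of the leading $r$ canonical directions.

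(b) By the Perron–Frobenius theorem, the eigenvector $\Lambda^\circ$ in the proof of Theorem 1 is positive definite. Hence $\Lambda^*\succ0$, $P=0$, and $H(K_*)\succeq\delta H(I)$ on the noise subspace with high probability. The matrix $G$ of Lemma 7 below is then uniformly Lipschitz in $\varepsilon\in[0,1]$, so that lemma extends to $\varepsilon=0$.

Evaluate $M^S$ and $\bar M_j$ at $\Lambda=\Lambda^*$, and let $D_j=(1-\gamma_j)\bar M_j^{-1}$. Then $K_*^S=(M^S)^{-1}-D_S$ and $DQ^*=\Lambda$. Write $B_j=\sigma_j^{-1}U_ja_j+U_j^\perp\beta_j$, and let $\zeta$ be the array $(a_jZ_{ij})$. In the notation of Lemma 7,

$$\min_\beta\langle B,H(K_*)B\rangle=n^{-1}\zeta^\top(\mathbf K-\mathbf KG\mathbf K)\zeta .$$

Given $W$, this Gaussian quadratic form has variance $\mathcal O(1/n)$. It therefore converges in probability to

$$q(a)=\sum_S\pi_S\operatorname{Tr}\big[aR_Sa\,(D-DM^SD)\big],$$

where $a=\operatorname{diag}(a_j)$ and diagonal matrices are restricted to $S$.

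Substitute $a=Q^*x$ with $x$ diagonal. Put $\widetilde R=\Lambda^{1/2}R_S\Lambda^{1/2}$ and $\widetilde M=\Lambda^{1/2}M^S\Lambda^{1/2}=\widetilde R(I+\widetilde R)^{-1}$. We have $\alpha_jQ_j^*=\sum_{S\ni j}\pi_S(R_S-M^S)_{jj}$ and $\widetilde R-\widetilde M=\widetilde R\widetilde M$. Hence

$$q(a)=\sum_S\pi_S\big[\operatorname{Tr}(x^2\widetilde R\widetilde M)-\operatorname{Tr}(x\widetilde Rx\widetilde M)\big].$$

In an eigenbasis of $\widetilde R$ with eigenvalues $r_u$, the bracket equals

$$\frac12\sum_{u,v}x_{uv}^2\frac{(r_u-r_v)^2}{(1+r_u)(1+r_v)}.$$

So $q\ge0$, with equality only if $x$ commutes with every $R_S$. By connectedness, $x$ is then a multiple of $I$.

Thus $q$ is positive definite on $\{a_1=0\}$. The minimizing $\beta$ has norm at most $c\|a\|$, so $H(K_*)$ is bounded below by a positive constant on a hyperplane. The second $K_*$-eigenvalue is therefore bounded below by a positive constant with high probability. Step 1 of the previous proof now gives (7.4), with $B'$ a multiple of the lowest eigenvector. □

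### 7.2 Auxiliary Technical Results

*Proof of Lemma 4.* In this proof $B_j=U_j/\sigma_j$ denotes the true parameter, and $\mathbb E'$ denotes expectation given $(X,Y)$ and the independent randomness. Under (4.1),

$$Z_{ij}=B_j^\top X_{ij},\qquad \|W_{ij}\|^2=\|X_{ij}\|^2-\sigma_j^2\|Z_{ij}\|^2 .$$

The posterior density of $B$ with respect to its uniform prior is therefore proportional to

$$\exp\Big(-\frac n2\langle B,H_\varepsilon B\rangle+n\langle h,B\rangle\Big).$$

Let $\Delta=H_\varepsilon B-h=H_\varepsilon(B-\widetilde B)$. The prior is invariant under $B_j\mapsto e^{s\Omega}B_j$ for every skew-symmetric $\Omega$. Differentiating at $s=0$ shows that $\mathbb E'[(\nabla_jf-nf\Delta_j)B_j^\top]$ is symmetric for every smooth $f$.

Let $w$ be a unit vector that depends only on the conditioning variables, and let $\varphi=\langle w,B-\widetilde B\rangle$. Take $f=\varphi\,(B_j)_{bt}$, equate the entries $(a,b)$ and $(b,a)$, and sum over $b$. As $a$ and $t$ vary, this gives

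$$\mathbb E'\big[\varphi B_j+(w_j-n\varphi\Delta_j)B_j^\top B_j\big]=\mathbb E'\big[p_j\varphi B_j+B_j(w_j-n\varphi\Delta_j)^\top B_j\big].$$

Since $B_j^\top B_j=\sigma_j^{-2}I$, we obtain

$$\mathbb E'[\varphi\Delta_j]=\mathbb E'[\varphi e_j]+\frac1n\mathbb E'[w_j-U_jw_j^\top U_j],\qquad e_j=\sigma_j^2B_j\Big(\Delta_j^\top B_j-\frac{p_j-1}nI\Big).\tag{7.5}$$

The choice of $\sigma_j$ makes $e_j$ small. Indeed,

$$\Delta_j^\top B_j=\frac1n\sum_{i:\,j\in S_i}\big[K_*^{S_i}Z_i-\sqrt\varepsilon\,\xi_i\big]_jZ_{ij}^\top ,$$

where $Z_i$ and $\xi_i$ are restricted to $S_i$. Since $[K_*^SR_S]_{jj}=\gamma_jI$, this matrix has mean $(n_j/n)\gamma_jI$, and its entries have variance $\mathcal O(1/n)$. By (C2), $\mathbb E\|e\|^2\to0$.

Pair (7.5) with $H_\varepsilon^{-1}w$ and sum over the views:

$$\mathbb E'\varphi^2\le\mathbb E'\big[\varphi\,\langle w,H_\varepsilon^{-1}e\rangle\big]+2\|H_\varepsilon^{-1}\|_2/n .$$

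Now sum over an orthonormal basis of the vectors $w$ that vanish outside view $j$ and satisfy $\Pi w_j=w_j$. This basis has $N=k_j\operatorname{rank}\Pi=o(n)$ elements. The inequality $xy\le(x^2+y^2)/2$ and Bessel's inequality give

$$\mathbb E'\|\Pi(B_j-\widetilde B_j)\|^2\le\|H_\varepsilon^{-1}\|_2^2\,\mathbb E'\|e\|^2+4N\|H_\varepsilon^{-1}\|_2/n=o_P(1).$$

The conditional Markov inequality completes the proof. □

*Proof of Lemma 5.* Evaluate $M^S$ and $\bar M_j$ at $\Lambda$. The claim is equivalent to

$$\sum_iz_i^\top(M^{S_i})^{-1}z_i\ge\sum_j(1-\gamma_j)\sum_{i:\,j\in S_i}z_{ij}^\top\bar M_j^{-1}z_{ij}-o_P(1)\|z\|^2.\tag{7.6}$$

We prove an inequality for free operators, in the spirit of Lehner [14], and transfer it to matrices.

Let $\Gamma_0,\dots,\Gamma_m$ be independent $n\times n$ matrices from the Gaussian orthogonal ensemble, normalized so that their limiting spectral law is the semicircle law $\mu_{\rm sc}$ on $[-2,2]$. Let $s_0,\dots,s_m$ be free semicircular operators. Schultz [21] proved that $\|f(\Gamma_0,\dots,\Gamma_m)\|_2\to\|f(s_0,\dots,s_m)\|_2$ almost surely for every noncommutative polynomial $f$.

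This extends to matrix coefficients, because injective $*$-homomorphisms of $C^*$-algebras are completely isometric. By polynomial approximation, it extends to sums of continuous matrix-valued functions of the individual $\Gamma_j$. After a shift by a multiple of the identity, it gives convergence of the bottom of the spectrum for such sums when they are self-adjoint.

Realize the $s_j$ on the reduced free product of copies of $L^2(\mu_{\rm sc})$ [24]. For each $j$, this space factors as $L^2(\mu_{\rm sc})\otimes\mathcal F_j$, and $s_j$ acts by multiplication on the first factor. Let $E_j$ project onto $1^\perp\otimes\mathcal F_j$, the span of the words that begin with the letter $j$. The projections $E_0,\dots,E_m$ are mutually orthogonal. For continuous $f$ with positive definite values, the Cauchy–Schwarz inequality $\int v^*fv\ge(\int v)^*(\int f^{-1})^{-1}(\int v)$ gives

$$f(s_j)\succeq\Big(\int f^{-1}d\mu_{\rm sc}\Big)^{-1}\otimes(1-E_j).\tag{7.7}$$

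We next couple the matrices $\Gamma_j$ to the problem. Sort the observations by pattern, and identify observation $i$ with the $i$th eigenvector of $\Gamma_0$. Pad $z$ and $M^S$ with zeros at the missing views. We may take $V_j$ to consist of the vectors that are supported on $\{i:j\in S_i\}$ and orthogonal to the top $n_j-\dim V_j$ eigenvectors of $\Gamma_j$. The fraction of these eigenvectors tends to $\theta_j=\alpha_j(1-\gamma_j)$.

Fix a small $\eta>0$, and divide $\mathbb R$ into consecutive intervals of semicircle mass $\pi_S$. Choose a continuous positive definite $f$ such that $f\preceq(M^S+\eta I)^{-1}$ on a neighborhood of the interval of $S$, and such that $N=\int f^{-1}d\mu_{\rm sc}$ satisfies $\|N-\sum_S\pi_SM^S\|_2\le2\eta$. To construct it, lower the step function with values $(M^S+\eta I)^{-1}$ to a small multiple of $I$ near its jumps. By the semicircle law, with high probability the left side of (7.6) is at least $\langle z,f(\Gamma_0)z\rangle$.

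For $j\ge1$, let $x_j$ satisfy $\mu_{\rm sc}([x_j,\infty))=\theta_j$. Choose a continuous $\chi_j\ge0$ that vanishes on a neighborhood of $(-\infty,x_j]$ and is large enough elsewhere that

$$\int(1-\theta_j+\eta+\chi_j)^{-1}d\mu_{\rm sc}\le1.$$

With high probability $\chi_j(\Gamma_j)$ vanishes on $V_j$. By (7.7), $E_j+\chi_j(s_j)\succeq\theta_j-\eta$.

Using (7.7) again, together with $v^*N^{-1}v\ge v_j^*(N_{jj})^{-1}v_j$, we get

$$f(s_0)\succeq\sum_{j\ge1}N^{-1}\otimes E_j\succeq\bigoplus_{j\ge1}(N_{jj})^{-1}\otimes E_j .$$

Therefore

$$f(s_0)+\bigoplus_{j\ge1}(N_{jj})^{-1}\otimes\big(\chi_j(s_j)-\theta_j+\eta\big)\succeq0.$$

By Schultz's theorem, the same inequality holds for the $\Gamma_j$ up to $o_P(1)I$. Evaluate it at $z$, where the terms $\chi_j(\Gamma_j)$ vanish. As $\eta\downarrow0$, $(\theta_j-\eta)(N_{jj})^{-1}\to(1-\gamma_j)\bar M_j^{-1}$, which proves (7.6). □

For the next lemma, let $K_\varepsilon^S=K_*^S+\varepsilon I$ and $\mathbf K=\bigoplus_iK_\varepsilon^{S_i}$. Let $\mathbf W$ map $\beta=(\beta_j)$, with $\beta_j\in\mathbb R^{(p_j-k_j)\times k_j}$, to the score array $(\beta_j^\top W_{ij})$. Define

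$$G=\mathbf W(\mathbf W^\top\mathbf K\mathbf W)^{-1}\mathbf W^\top .$$

Let $G_{ii}$ be the diagonal block of observation $i$, and let $g^S$ be the average of $G_{ii}$ over $\{i:S_i=S\}$.

**Lemma 7.** *For each $\varepsilon\in(0,1]$, the norm $\|G\|_2$ is bounded with high probability, and $g^S\to M^S(\Lambda^\varepsilon)$ in probability.*

*Proof of Lemma 7.* We use the leave-one-out method [22]. Fix $\varepsilon_0>0$ and let $H^0=n^{-1}\mathbf W^\top\mathbf K\mathbf W$. By Lemma 5 with $\Lambda=0$, with high probability the spectrum of $H^0$ lies in a fixed compact subset of $(0,\infty)$ for all $\varepsilon\in[\varepsilon_0,1]$. This bounds $G$. For each $i$, the same holds for the operator $H^0_{-i}$ formed without observation $i$.

Write $H^0=n^{-1}\sum_iw_iK_\varepsilon^{S_i}w_i^\top$, where $w_i^\top\beta=(\beta_j^\top W_{ij})_{j\in S_i}$. Put $\Theta_{(i)}=n^{-1}w_i^\top(H^0_{-i})^{-1}w_i$. The resolvent identity gives

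$$G_{ii}\big(I+K_\varepsilon^{S_i}\Theta_{(i)}\big)=\Theta_{(i)} .$$

Define $\Theta\in\mathcal D$ by letting $(\Theta_j)_{ab}$ be $n^{-1}$ times the trace of the block of $(H^0)^{-1}$ that links columns $a$ and $b$ of $\beta_j$. Its eigenvalues are bounded away from zero and infinity.

Given the other observations, the entries of $\Theta_{(i)}$ have variance $\mathcal O(1/n)$. The inverses of $H^0$ and $H^0_{-i}$ differ by an operator of bounded rank and norm. Hence $\Theta_{(i)}=\Theta_{S_i}+o_P(1)$. The errors $G_{ii}(I+K_\varepsilon^{S_i}\Theta_{S_i})-\Theta_{S_i}$ are bounded on the event above and identically distributed within each pattern. Averaging them gives

$$g^S\big(\Theta_S^{-1}+K_\varepsilon^S\big)=I+o_P(1).\tag{7.8}$$

For $E\in\mathbb R^{k_j\times k_j}$, let $\mathbf E$ apply $E$ to view $j$ of every observation and set the other views to zero. Then $\mathbf E\mathbf W=\mathbf W\widetilde E$, where $\widetilde E$ sends $\beta_j$ to $\beta_jE^\top$ and the other blocks to zero. So $\operatorname{Tr}(G\mathbf K\mathbf E)=\operatorname{Tr}\widetilde E=(p_j-k_j)\operatorname{Tr}E$. Since $E$ is arbitrary,

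$$\sum_{S\ni j}\frac{\pi_S}{\alpha_j}\big[g^SK_\varepsilon^S\big]_{jj}=\gamma_jI+o_P(1).\tag{7.9}$$

The functions $g^S$ and $\Theta$ are uniformly Lipschitz in $\varepsilon\in[\varepsilon_0,1]$. From any subsequence, extract one along which, almost surely, the bounds above hold eventually and the errors vanish for all rational $\varepsilon$. Consider a uniform limit given by the Arzelà–Ascoli theorem, and set

$$\Lambda_j=\Theta_j^{-1}-(1-\gamma_j)I+\varepsilon I .$$

By (7.8), $g^S=M^S(\Lambda)$. Then (7.9) gives $\Theta_j^{-1}=(1-\gamma_j)\bar M_j(\Lambda)^{-1}$. Thus $\Lambda=F(\Lambda)+\varepsilon I$, with $F$ given by the formula (3.1).

The set of $\varepsilon\in[\varepsilon_0,1]$ at which $\Lambda\succeq0$ is closed and contains $1$. On this set $\Lambda\succeq\varepsilon_0I$, so it is also open. It is therefore the whole interval, and Theorem 1(a) gives $\Lambda=\Lambda^\varepsilon$. □

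*Proof of Lemma 6.* By Lemma 5 with $\Lambda=0$, the $(\kappa+1)$th $K_*$-eigenvalue is at least $-o_P(1)$. The lowest $\kappa$ are bounded in absolute value by $\max_S\|K_*^S\|_2$, so they converge in law along a further subsequence. If $-\varepsilon$ is not an atom of any of the limiting laws, then $\|H_\varepsilon^{-1}\|_2=\mathcal O_P(1)$. This excludes only countably many $\varepsilon$.

We construct an approximate solution of $H_\varepsilon B=h$. Evaluate all matrices at $\Lambda=\Lambda^\varepsilon$, and put $Q=\operatorname{diag}(Q_j^\varepsilon)$ and $D_j=(1-\gamma_j)\bar M_j^{-1}$. Block-diagonal matrices are restricted to $S$ where needed. Then

$$(M^S)^{-1}=K_\varepsilon^S+D,\qquad DQ+\varepsilon I=\Lambda,\qquad M^S\Lambda R_S=R_S-M^S.\tag{7.10}$$

Define

$$u_i=K_\varepsilon^{S_i}QZ_i-Y_i,\qquad \beta=-(\mathbf W^\top\mathbf K\mathbf W)^{-1}\mathbf W^\top u,\qquad B_j^\circ=\sigma_j^{-1}U_jQ_j+U_j^\perp\beta_j .$$

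With $\widetilde u=(I-\mathbf KG)u$, we have $\mathbf W^\top\widetilde u=0$. Hence

$$[H_\varepsilon B^\circ-h]_j=\frac1n\sum_{i:\,j\in S_i}X_{ij}\widetilde u_{ij}^\top=\sigma_jU_j\,\frac1n\sum_{i:\,j\in S_i}Z_{ij}\widetilde u_{ij}^\top .$$

The matrix $G$ is independent of $(Z,\xi)$. Given $W$, on the event that $G$ is bounded, each entry of $n^{-1}\sum_i\widetilde u_{ij}Z_{ij}^\top$ is a Gaussian quadratic form with variance $\mathcal O(1/n)$. By Lemma 7, the conditional mean of this matrix converges to

$$\sum_{S\ni j}\pi_S\big[(I-K_\varepsilon^SM^S)(K_\varepsilon^SQ-\varepsilon I)R_S\big]_{jj}.$$

By (7.10), the matrix in brackets equals

$$DM^S(K_\varepsilon^SQ-\varepsilon I)R_S=D(Q-M^S\Lambda)R_S=D(QR_S-R_S+M^S).$$

The sum is therefore $\alpha_jD_j(Q_j-I+\bar M_j)=0$.

It follows that $\|H_\varepsilon B^\circ-h\|=o_P(1)$, and so $\|\widetilde B-B^\circ\|=o_P(1)$. This gives $\sigma_jU_j^\top\widetilde B_j=Q_j^\varepsilon+o_P(1)$.

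Finally, apply Lemma 4 with $\Pi$ the projection onto the columns of $\widetilde B_j$. Since $\|\widetilde B\|=\mathcal O_P(1)$, we get $\widetilde B_j^\top(U_j-\sigma_j\widetilde B_j)=o_P(1)$, which proves the last assertion. □
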